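# Poisson universality for all rare events in the many sources asymptotic with small buffers: A characterisation and a square root threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider the traffic from $N$ independent copies of a stationary simple point process in a short window of length $t$. We compare it with Poisson traffic on all events at once. Under a local bound on the correlation functions of a source, the two laws agree within a factor $\exp\{O(ts+s^2/N)\}$, down to probabilities of order $e^{-s}$. We also find a necessary and sufficient condition for all events in shrinking windows to have their Poisson decay rates at all speeds $o(N)$. The comparison extends to the steady state of feedforward networks with bounded packet sizes and a wide class of disciplines, in the small buffer scalings with heavy, fixed or light load. For a single queue with unit packets we compute the leading correction when the pair correlation has a limit $\kappa$ at zero. If $\kappa\neq1$, the Poisson overflow probability at level $N^\alpha B$ is asymptotically exact precisely when $\alpha<1/2$. Finally, for a class of renewal sources which violate our condition, we find a phase transition in light load.

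## 1 Introduction

In this paper we determine when traffic from many independent sources can be replaced by Poisson traffic in every rare event calculation on a short timescale, and how large an error this causes. No topology on sample paths is involved, so the system receiving the traffic need not depend continuously on its input.

The many sources asymptotic goes back to Weiss [1]. For buffers and service rates proportional to the number $N$ of sources, overflow decay rates were found by Botvich and Duffield [2] and by Courcoubetis and Weber [3]. In discrete time, Likhanov and Mazumdar [4] gave exact asymptotics and Wischik [5] gave sample path results. All of these depend on the detailed law of a source.

A small buffer fills quickly, and one expects that only the mean rate of a source should then matter. Cao and Ramanan [6] proved this for a single queue with fixed buffer and load. Cruise [7] proved a logarithmic version for sublinearly growing buffers. Our starting point is the work of Cruise, Daly and Toh [8], who consider buffers $N^\alpha B$ and excess service rates $N^\beta C$, and study sample path large deviations in heavy and light load. They point out a trade-off between the available methods. Weak convergence gives the probabilities themselves, but is hard to carry over to networks. Large deviations principles reach networks, but give only decay rates. More is known for special sources: Roberts and Virtamo [9] solve the queue with periodic sources, and Whitt [10] obtains heavy traffic limits for superposed renewal processes.

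There is also a large literature on Poisson process approximation, by martingale methods [11] and by Stein's method [12]; superpositions are treated in [13, 14]. The errors there are additive, and are far larger than the probabilities of interest here. Relative errors and Rényi divergences have been studied for counts [15, 16, 17]. We know of no earlier comparison covering all rare events of a superposed process.

Our main contribution is such a comparison (Theorem 4.2), together with a characterisation of the sources for which it holds on the logarithmic scale (Theorem 4.4). The conditions concern one source in an arbitrarily short interval. No mixing or ergodicity is required, and the points may carry independent and identically distributed (i.i.d.) marks with any distribution.

The second contribution removes the trade-off described above for feedforward networks. For sources with locally bounded correlations, and the networks of Section 2, steady state probabilities at buffer scale $N^\alpha$ are within a factor $\exp\{O(N^{2\alpha-1})\}$ of their Poisson values (Theorem 4.7). The exponent $2\alpha-1$ does not depend on the load. We identify the leading correction (Theorems 4.6 and 4.8), which shows that the threshold $\alpha=1/2$ is sharp.

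Lastly, we show that the assumptions of [8] do not make a lightly loaded queue insensitive to its sources (Theorem 4.9).

Section 2 describes the systems and scalings, and Section 3 the traffic and the distance we use. Section 4 states the results and Section 5 proves them.

## 2 Model and scaling framework

Let $X$ be a stationary simple point process on $\mathbb R$ with rate $\lambda\in(0,\infty)$, and let $X^{\oplus N}$ be the sum of $N$ independent copies. We write $X(u,u')$ for the number of points in $(-u',-u]$. With unit packets and service rate $c_N=N\lambda+N^\beta C$, where $C>0$, the stationary workload is
$$Q^{(N)}=\sup_{u\ge0}\,[X^{\oplus N}(0,u)-c_Nu].$$
Overflow is the event $Q^{(N)}>N^\alpha B$, where $B>0$. A subscript $\mathrm{Poi}$ means that $X^{\oplus N}$ is replaced by a Poisson process of rate $N\lambda$.

We treat the three small buffer cases of [8] together, by assuming
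$$0<\alpha<\min(1,\beta),\qquad \alpha+\beta>1. \tag{1}$$
The load is heavy if $\beta<1$, fixed if $\beta=1$ and light if $\beta>1$. The timescale of overflow is $N^{\alpha-\beta}$, and the speed is
$$v_N=N^{\alpha+\beta-1}\quad(\beta\le1),\qquad v_N=N^\alpha\log N\quad(\beta>1).$$

We also consider feedforward networks with stations $1,\dots,H$. Packets have i.i.d. marks with a fixed law, independent of the arrival times. A mark specifies a requirement $Y_j\in\{0\}\cup[1,\bar y]$ at each station $j$, and may contain other labels. The packet visits the stations with $Y_j>0$ in increasing order, moving on as soon as its service ends. Station $j$ has service rate $N\lambda\mathbb EY_j+N^\beta C_j$, where $C_j>0$.

Each station follows a rule, possibly depending on $N$, which decides which packets to serve and which to discard.

**Definition 2.1.** The network is *admissible* if each station has the following properties.

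1. It works at full rate whenever it is not empty.
2. It holds at most $r_0$ partly served packets, with $r_0$ independent of $N$.
3. After any time at which it is empty, its evolution is a measurable, non-anticipating function of the times and marks of its later arrivals.

This allows first-in-first-out service, any non-preemptive order based on the current busy period, and finitely many preemptive priority classes. Finite buffers, push-out and random discarding are also allowed.

Start the network empty at time $-n$ and record its trajectory on $[-N^{\alpha-\beta},0]$. If this is the same for all large integers $n$, we call it the steady state trajectory $Z^{(N)}$. Otherwise $Z^{(N)}$ takes a cemetery value. Lemma 5.6 shows that this last case is negligible.

## 3 Traffic assumptions and associated spaces

Let $W=W_t=(-t,0]$, let $m$ be $\lambda$ times Lebesgue measure on $W$, and put $\tau=m(W)=\lambda t$. We work on the space of finite configurations $\zeta$ in $W$, and write $|\zeta|$ for the number of points. Let $P_{N,t}$ be the law of $X^{\oplus N}$ on $W$, and let $\Pi_{N,t}$ be the Poisson law with intensity $Nm$.

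Our assumptions concern the *correlation functions* $g_k$ of one source. When they exist, they are defined by
$$\mathbb E\sum_{x_1,\dots,x_k\in X\text{ distinct}}f(x_1,\dots,x_k)=\int fg_k\,dm^k$$
for $f\ge0$ supported in $W^k$. Thus $g_1=1$, and a Poisson source has $g_k=1$ for all $k$. Norms $\|\cdot\|_q$ of functions on $W^k$ refer to $m^k$.

**Definition 3.1.** For probability measures $P,P'$ and $s\ge1$, let
$$d_s(P,P')=\sup_E\left|\log\frac{P(E)+e^{-s}}{P'(E)+e^{-s}}\right|,$$
where the supremum is over all measurable events.

This metric is a variant of the notion of closeness used in approximate differential privacy [18]. Let $\mathcal F_s$ be the set of measurable functions with values in $[e^{-s},1+e^{-s}]$, and write $PF=\int F\,dP$. Each $F\in\mathcal F_s$ has $\sup F/\inf F\le e^{2s}$. The following properties are immediate, the first by integrating over level sets.

* **(P1)** $d_s(P,P')=\sup_{F\in\mathcal F_s}|\log(PF/P'F)|$. Hence applying the same Markov kernel to both laws cannot increase $d_s$.
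* **(P2)** $d_s(P,P')\le e^s\sup_E|P(E)-P'(E)|$.
* **(P3)** If $d_s(P,P')\le\delta$, $P'(E)\ge e^{-s'}$ and $\delta+s'\le s-1$, then $|\log(P(E)/P'(E))|\le\delta+2e^{\delta+s'-s}$.

Let $h(x)=(1+x)\log(1+x)-x$, so that $x^2/(2+2x/3)\le h(x)\le x^2/2$ for $x\ge0$. Bennett's inequality states that a Poisson or binomial variable $S$ with mean at most $a$ satisfies
$$\mathbb P(|S-\mathbb ES|\ge x)\le2e^{-ah(x/a)}. \tag{2}$$
The same bound holds for $\sup_{u\le t}|S(u)-\mathbb ES(u)|$ if $S$ is a compound Poisson process with jumps in $[0,1]$ and at most $a$ expected jumps in $[0,t]$.

Put $z(a,s)=1+ah^{-1}(s/a)$. Since $h^{-1}$ is concave, $z(a,s)$ increases in both arguments, and $z(a,ys)\le yz(a,s)$ for $y\ge1$. We write
$$z=z(N\tau,s),\qquad \Delta=z^2/N.$$
Roughly, $z$ is the largest excess of packets which Poisson traffic produces in $W$ with probability $e^{-s}$. The bounds on $h$ give
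$$z\le\sqrt{2N\tau s}+2s,\qquad \tau+1/N\le\Delta\le4\tau s+8s^2/N. \tag{3}$$

Under (1) we have $v_N\asymp N^{1+\alpha-\beta}h(N^{\beta-1})$ and $v_N=o(N)$. Hence, for fixed $T,L>0$,
$$t=TN^{\alpha-\beta},\quad s=Lv_N\quad\Longrightarrow\quad z\asymp N^\alpha,\quad\Delta\asymp N^{2\alpha-1}=o(v_N). \tag{4}$$

## 4 Results

We begin with the quantitative comparison.

**Assumption 4.1.** There are $t_0>0$ and $K<\infty$ such that, for every $k$, the function $g_k$ exists on $W_{t_0}^k$ and satisfies $g_k\le k!K^k$ there.

**Theorem 4.2.** *Under Assumption 4.1 there are constants $c_0,C_0>0$ such that, for all $N$, all $t\le c_0$ and all $1\le s\le c_0N$,*
$$d_s(P_{N,t},\Pi_{N,t})\le C_0\Delta\le 8C_0(\lambda ts+s^2/N).$$

For decay rates a weaker assumption is enough, and it is also necessary.

**Assumption 4.3.** For each $q\in[2,\infty)$ there are $t_0>0$ and $K<\infty$ such that, for every $k$, the function $g_k$ exists on $W_{t_0}^k$ and satisfies $\|g_k\|_q\le k!K^k$ there.

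**Theorem 4.4.** *For a stationary simple point process of rate $\lambda\in(0,\infty)$, the following are equivalent.*

*(a) Assumption 4.3 holds.*

*(b) $d_s(P_{N,t},\Pi_{N,t})/s\to0$ as $t+s/N\to0$, uniformly in $s\ge1$.*

*(c) Whenever $t_N\to0$, $s_N\to\infty$ and $s_N/N\to0$, and for any events $E_N$, the sequences*
$$s_N^{-1}\log P_{N,t_N}(E_N)\qquad\text{and}\qquad s_N^{-1}\log\Pi_{N,t_N}(E_N)$$
*have the same upper limit and the same lower limit.*

By (P1), the comparisons in both theorems persist when we attach i.i.d. marks and apply any measurable maps. So, under Assumption 4.3, every large deviations principle of speed $o(N)$ for functionals of Poisson traffic in shrinking windows also holds for the superposition, with the same topology and rate function. This covers any network started from a given state at time $-t_N$, whatever its routing and discipline.

The next result identifies the leading term of the error.

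**Assumption 4.5.** Assumption 4.1 holds, and there is $\kappa\ge0$ such that $\operatorname{ess\,sup}_{W_t^2}|g_2-\kappa|\to0$ as $t\to0$.

**Theorem 4.6.** *Suppose Assumption 4.5 holds. Let $t_N\to0$, $s_N\to\infty$ and $s_N/N\to0$, and let $z_N,\Delta_N$ be the corresponding values of $z,\Delta$. Suppose that $\Pi_{N,t_N}(E_N)\ge e^{-s_N}$ and that, for some numbers $x_N$,*
$$|\zeta|=N\lambda t_N+x_N+o(z_N)\quad\text{uniformly over }\zeta\in E_N.$$
*Then*
$$\log\frac{P_{N,t_N}(E_N)}{\Pi_{N,t_N}(E_N)}=(\kappa-1)\frac{x_N^2}{2N}+o(1+\Delta_N).$$

We now turn to steady states. These depend on the whole past, but no assumption on long timescales is needed.

**Theorem 4.7.** *Consider an admissible network with $(\alpha,\beta)$ satisfying (1). Fix $L>0$, and let $\Gamma_N$ be measurable sets with $\mathbb P(Z^{(N)}_{\mathrm{Poi}}\in\Gamma_N)\ge e^{-Lv_N}$. Then*
$$\log\frac{\mathbb P(Z^{(N)}\in\Gamma_N)}{\mathbb P(Z^{(N)}_{\mathrm{Poi}}\in\Gamma_N)}=\begin{cases}o(v_N)&\text{under Assumption 4.3,}\\ O(N^{2\alpha-1})&\text{under Assumption 4.1.}\end{cases}$$
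*In particular, under Assumption 4.1 the ratio tends to one if $\alpha<1/2$.*

For the single queue, let $\theta_N>0$ solve $N\lambda(e^{\theta}-1)=c_N\theta$, and set
$$\chi_N=\frac{\theta_N(e^{\theta_N}-1)}{\theta_Ne^{\theta_N}-e^{\theta_N}+1},\qquad\chi=\lim_{N\to\infty}\chi_N.$$
Then $\chi=2$ in heavy load and $\chi=1$ in light load. At fixed load, $\theta_N$ and $\chi_N$ do not depend on $N$.

**Theorem 4.8.** *Under Assumption 4.5 and (1), with unit packets,*
$$\log\frac{\mathbb P(Q^{(N)}>N^\alpha B)}{\mathbb P(Q^{(N)}_{\mathrm{Poi}}>N^\alpha B)}=\frac{(\kappa-1)\chi^2B^2}{2}N^{2\alpha-1}+o(1+N^{2\alpha-1}).$$
*Thus, if $\kappa\ne1$, the ratio tends to one if and only if $\alpha<1/2$.*

Our last result shows what can happen when Assumption 4.3 fails.

**Theorem 4.9.** *Let $X$ be a stationary renewal process whose interarrival distribution function satisfies $F_0(u)\asymp u^\gamma$ as $u\to0$, for some $\gamma>0$. If $0<\alpha<1<\beta$, then, with unit packets,*
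$$\lim_{N\to\infty}\frac{\log\mathbb P(Q^{(N)}>N^\alpha B)}{N^\alpha\log N}=-B\min\{\beta-1,\ \gamma(\beta-\alpha)\}.$$

The first term in the minimum is the Poisson value. The second corresponds to overflow by bursts, and takes over when $\gamma<1$ and $\beta>(1-\gamma\alpha)/(1-\gamma)$. Gamma interarrival times of any shape $\gamma$ satisfy Assumptions 4.9 of [8]. Those assumptions therefore cannot yield a rate function which is independent of the source, as stated in Theorem 4.10 of that preprint.

Assumption 4.1 holds for the following sources.

* **Sources with a positive minimum spacing.** Here $g_k=0$ on short windows for $k\ge2$, and $\kappa=0$.
* **Renewal sources with interarrival density $f$ bounded near zero.** Here $g_k$ is a product of $k-1$ values of the renewal density, each divided by $\lambda$. If $f(0+)$ exists, then $\kappa=f(0+)/\lambda$.
* **Cox processes whose stationary intensity $\Lambda$ has an exponential moment.** Hölder's inequality gives $g_k\le\mathbb E\Lambda(0)^k/\lambda^k$, and $\kappa=\mathbb E\Lambda(0)^2/\lambda^2$.

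The first and third classes include long-range dependent and non-ergodic sources. On the other hand, [7, 8] allow singular correlations, so their results for $\beta\le1$ are not contained in ours. Theorem 4.4 shows that for such sources the class of events has to be restricted.

## 5 Proofs of theorems

We first make the number of sources Poisson, which is the classical device of accompanying laws (see [19]). The sources with exactly one point in $W$ then form a Poisson process. We interpolate between two such models and integrate by parts with respect to this Poisson component. This moves all differences off the test function, which is why the events can be arbitrary.

Section 5.1 contains preliminary estimates and Section 5.2 the interpolation. The remaining sections treat the individual cases. The constants $c_0$ and $C_0$ may change from line to line, but never depend on $N$, $t$, $s$ or $k$.

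### 5.1 Preliminary lemmas

#### 5.1.1 Cluster measures

A *cluster measure* is a finite measure $J$ on the non-empty configurations in $W$. We say it has densities $j_k$ if its restriction to $k$-point configurations is the image of $j_k\,dm^k/k!$, with $j_k$ symmetric. Its correlation functions are then
$$g_k(x)=\sum_{l\ge0}\frac1{l!}\int_{W^l}j_{k+l}(x,y)\,m^l(dy); \tag{5}$$
see [20, Section 5.4]. Let $\mathcal C(J)$ be the law of the sum of the clusters in a Poisson process of intensity $NJ$. We regard measures on $W$ as cluster measures on singletons, so that $\mathcal C(m)=\Pi_{N,t}$.

Let $J_X$ be the law of $X$ on $W$, restricted to non-empty configurations. Its total mass $p$ is at most $\tau$. If $X$ has correlation functions, then $J_X$ has the same ones, and has densities $j_k\le g_k$. By (5),
$$j_1(x)\ge1-\int_Wg_2(x,y)\,m(dy).$$
Under Assumption 4.3, stationarity makes $g_2(x,y)$ a function of $x-y$ which is integrable near zero. Hence $1/2\le j_1\le1$ for small $t$.

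For $\omega\neq0$ and $u>0$, define
$$\phi_\omega(n;u)=e^{Nu}(1+\omega u)^{-N/\omega-n}\prod_{i=0}^{n-1}(1+\omega i/N).$$
For $\omega=-1$, this is the density of the $\mathrm{Bin}(N,u)$ law with respect to the Poisson law of mean $Nu$. For $\omega>0$, it is the corresponding density of the negative binomial law with mean $Nu$ and shape $N/\omega$.

**Lemma 5.1.** *For fixed $\omega$, if $u$ and $n/N$ are at most $1/(2|\omega|)$, then*
$$\log\phi_\omega(n;u)=\frac{\omega(n-Nu)^2}{2N}\bigl(1+O(u+n/N)\bigr)+O(n/N). \tag{6}$$
*If $\tau\le c_0$ and $1\le s\le c_0N$, then $\phi_{-1}(\cdot\,;p)\le C_0$ and $d_s(P_{N,t},\mathcal C(J_X))\le C_0\Delta$.*

*Proof.* Replacing the sum of logarithms by an integral gives $\log\phi_\omega=N\Phi(n/N)+O(n/N)$, where $\Phi(u)=\Phi'(u)=0$ and $\Phi''(x)=\omega/(1+\omega x)$. Taylor's theorem gives (6). For $\omega=-1$ we have $\Phi\le0$, and $\phi_{-1}(n;p)$ is non-increasing for $n\ge Np$. Hence it is bounded.

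The laws $P_{N,t}$ and $\mathcal C(J_X)$ arise by summing a binomial, respectively Poisson, number of independent clusters of law $J_X/p$. By (P1) it suffices to compare these two counting laws. Call them $P,P'$, in either order, and set
$$V(n)=\frac{(n-Np)^2+n}{N},\qquad G=\{n:|n-Np|\le2z\}.$$
On $G$ we have $|\log\phi_{-1}|\le C_0\Delta$, by (3) and (6). For every $n$,
$$P(n)-P'(n)\le P(n)\min\{1,|\log\phi_{-1}(n;p)|\}\le C_0P(n)V(n),$$
using (6) if $n\le N/2$, and $V(n)\ge1/2$ otherwise. Also $P(G^c)\le2e^{-2s}$ by (2), and the fourth moment formula gives $PV^2\le C_0(\tau+1/N)^2$. The Cauchy–Schwarz inequality now yields
$$P(E)\le e^{C_0\Delta}P'(E)+C_0\Delta e^{-s}$$
for every $E$. Adding $e^{-s}$ to both sides completes the proof. ∎

#### 5.1.2 Lemmas for Poisson processes

**Lemma 5.2.** *Let $P,P'$ be the laws of Poisson processes on any space, with finite intensities $y\nu$ and $\nu$. For $r\ge2$ and $F\in\mathcal F_s$,*
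$$\log\frac{PF}{P'F}\le\frac{2s}r+\frac1r\int\bigl(y^r-1-r(y-1)\bigr)\,d\nu.$$

*Proof.* The density $dP/dP'$ is $e^{-\int(y-1)d\nu}\prod_xy(x)$. Its $r$th moment under $P'$ is the exponential of the displayed integral. Apply Hölder's inequality, noting that
$$(P'F^{r/(r-1)})^{1-1/r}\le(\sup F)^{1/r}(P'F)^{1-1/r}\le e^{2s/r}P'F. \tag{7}$$
∎

Let $\eta$ be a Poisson process on $W$ with intensity $\mu=Nm/2$, and let $\eta^{(l)}$ count its ordered $l$-tuples of distinct points. For bounded symmetric $f$ on $W^k$, the multiple Wiener–Itô integral is
$$I_k(f)=\sum_{l=0}^k(-1)^{k-l}\binom kl\int f\,d(\eta^{(l)}\otimes\mu^{k-l}).$$
We use the diagram formula [21, Chapter 12]:
$$\mathbb EI_k(f)^n=\sum_\sigma\int(f^{\otimes n})_\sigma\,d\mu^{|\sigma|}. \tag{8}$$
Here $\sigma$ runs over the partitions of the $kn$ arguments of $n$ copies of $f$ in which every block has at least two elements, and at most one from each copy. Arguments in the same block are identified, and $|\sigma|$ is the number of blocks.

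**Lemma 5.3.** *Let $\tau\le1$ and $1\le s\le N/6$. Let $\xi$ be a random variable, possibly depending on $\eta$, with values in $[e^{-s},1+e^{-s}]$. Then*
$$\mathbb E[\xi|I_k(f)|]\le\|f\|_\infty\bigl(C_0z(N\tau,s+k)\bigr)^k\,\mathbb E\xi, \tag{9}$$
$$\mathbb E[\xi|I_2(f)|]\le C_0Ns\bigl(\|f\|_2+(s/N)^{1/6}\|f\|_\infty\bigr)\,\mathbb E\xi. \tag{10}$$

*Proof.* Let $n$ be the least even integer with $n\ge s/k$. As in (7),
$$\mathbb E[\xi|I_k(f)|]\le e^{2k}(\mathbb EI_k(f)^n)^{1/n}\,\mathbb E\xi.$$

Let $S$ be Poisson with mean $a=N\tau$. Its $l$th central moment is the sum of $a^{|\sigma|}$ over all partitions of $l$ objects with no singleton blocks. So (8) gives
$$\mathbb EI_k(f)^n\le\|f\|_\infty^n\,\mathbb E(S-a)^{kn}.$$
By (2), $\mathbb P(|S-a|\ge yz(a,l))\le2e^{-yl}$ for $y\ge1$. Integrating gives $\mathbb E|S-a|^l\le3z(a,l)^l$. Taking $l=kn\le2(s+k)$ proves (9).

Now let $k=2$, so that $n\le3s$. A partition in (8) with $v$ blocks defines a loopless multigraph with $v$ vertices, $n$ edges and all degrees at least two. The sum of the excesses of the degrees over two is $2(n-v)$. Hence at most $6(n-v)$ edges meet a vertex of degree three or more. On these edges we bound $f$ by $\|f\|_\infty$.

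The other edges form disjoint paths and cycles. The operator with kernel $|f|$ has Hilbert–Schmidt norm $\|f\|_2$, and $m(W)\le1$. So a path or cycle with $l$ edges has $m$-integral at most $\|f\|_2^l$.

Put $w=\max\{\|f\|_2,(2n/N)^{1/6}\|f\|_\infty\}$. The integral of the diagram with respect to $m^v$ is then at most $w^n(N/2n)^{n-v}$ in absolute value. There are at most $\binom{2n}{v}v^{2n-v}\le4^nn^{2n-v}$ partitions with $v$ blocks. Therefore
$$\mathbb EI_2(f)^n\le\sum_{v\le n}4^nn^{2n-v}N^vw^n(N/2n)^{n-v}\le2(4nNw)^n,$$
which proves (10). ∎

### 5.2 Framework for the proof of the comparison theorems

In this section $J^0$ and $J^1$ are cluster measures with densities, and $j_1^0,j_1^1\ge1/2$. We write $f_k=g_k^1-g_k^0$ and $J^u=(1-u)J^0+uJ^1$ for $u\in[0,1]$.

Since $J^u\ge m/2$, a configuration $S_u$ of law $\mathcal C(J^u)$ can be written as the sum of $\eta$ and an independent configuration.

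**Lemma 5.4.** *Suppose that the densities are bounded and vanish for $k>k_0$. For every bounded measurable $F$,*
$$\frac d{du}\mathbb EF(S_u)=N\sum_{k=1}^{k_0}\frac{(2/N)^k}{k!}\,\mathbb E[F(S_u)I_k(f_k)].$$

*Proof.* Expand $\mathbb EF(S_u)$ according to the number of clusters and differentiate term by term. This gives the usual perturbation formula for Poisson processes [21, Chapter 19]:
$$\frac d{du}\mathbb EF(S_u)=N\int\mathbb E[F(S_u+\zeta)-F(S_u)]\,(J^1-J^0)(d\zeta).$$
For $x\in W^k$, define
$$D_xF(S)=\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}F\Bigl(S+\sum_{i\in I}\delta_{x_i}\Bigr).$$
By inclusion–exclusion, $F(S+\zeta)-F(S)=\sum_{k\ge1}\frac1{k!}\int D_xF(S)\,\zeta^{(k)}(dx)$. The derivative therefore equals
$$N\sum_{k=1}^{k_0}\frac1{k!}\int\mathbb E[D_xF(S_u)]f_k(x)\,m^k(dx).$$
The multivariate Mecke formula [21, Theorem 4.4] states that
$$\mathbb E\int\psi(x,\eta)\,\eta^{(l)}(dx)=\int\mathbb E\,\psi(x,\eta+\delta_{x_1}+\dots+\delta_{x_l})\,\mu^l(dx).$$
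Applying it to each term of $I_k(f_k)$, conditionally on $S_u-\eta$, gives
$$\mathbb E[F(S_u)I_k(f_k)]=\int\mathbb E[D_xF(S_u)]f_k(x)\,\mu^k(dx).$$
Since $m=(2/N)\mu$, the result follows. ∎

**Lemma 5.5.** *Given $K\ge1$, there are $c_0,C_0>0$ with the following property. Let $\tau\le c_0$, $1\le s\le c_0N$ and $R\ge1$, and suppose that $j_k^0,j_k^1\le Rk!K^k$ for all $k$. Then*
$$d_s(\mathcal C(J^0),\mathcal C(J^1))\le C_0\Bigl(z\|f_1\|_\infty+\min\bigl\{\Delta\|f_2\|_\infty,\ s\|f_2\|_2+s(s/N)^{1/6}\|f_2\|_\infty\bigr\}+\frac{R\Delta z}{N}\Bigr).$$

*Proof.* We may assume that $K\tau\le e^{-2}$. Delete all clusters with more than $k_0=\lceil s+3\log N\rceil$ points. This removes mass at most $Re^{-k_0}$ from each cluster measure, so by (P2) it moves each law by at most $RN^{-2}$ in $d_s$. By (5), it changes $f_1$ and $f_2$ uniformly by at most $C_0Re^{-k_0}\le C_0RN^{-3}$. Since $z,\Delta,s\le N$ and $\Delta z/N\ge N^{-2}$, both effects are absorbed by the last term of the bound.

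Now take $F\in\mathcal F_s$, apply Lemma 5.4, and divide by $\mathbb EF(S_u)$. By Lemma 5.3, the terms $k=1,2$ contribute at most the first two terms of the bound.

By (5), $\|f_k\|_\infty\le Rk!K^k(1-K\tau)^{-k-1}$. So, by (9), the remaining terms contribute at most
$$RN\sum_{k=3}^{k_0}\bigl(C_0z(N\tau,s+k)/N\bigr)^k.$$
If $c_0$ is small, each bracket is at most $1/2$, by (3) and because $N\ge1/c_0$. Each bracket is also at most $C_0(k+1)z/N$. Using the second bound for three factors and the first for the rest, the sum is at most $C_0Rz^3/N^2$.

This bounds $|\frac d{du}\log\mathbb EF(S_u)|$ uniformly in $u$ and $F$. Integrate over $u$ and use (P1). ∎

### 5.3 The case of bounded correlations

**Proof of Theorem 4.2.** Apply Lemma 5.5 with $J^0=m$, $J^1=J_X$ and $R=1$. Here $f_1=0$ and $\|f_2\|_\infty\le2K^2$, so $d_s(\mathcal C(J_X),\Pi_{N,t})\le C_0\Delta$. Lemma 5.1 and the triangle inequality complete the proof. ∎

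**Proof of Theorem 4.6.** We drop the subscripts $N$ and $t_N$. By (2) and the lower bound on $\Pi(E)$, we have $x=O(z)$.

We apply our comparisons at level $3s$, which changes $z$ and $\Delta$ only by bounded factors. Since $\Delta=o(s)$, property (P3) turns each bound on $d_{3s}$ below into the same bound on the logarithm of the ratio of the probabilities of $E$, up to $o(1)$.

If $\Delta\to0$, the result follows from Theorem 4.2. Passing to subsequences, we may therefore assume that $\Delta$ is bounded away from zero.

*Step 1: a Poisson number of sources.* We compare with a negative binomial process, a type of approximation also used in [14]. Let $J'$ have densities
$$j_k'=(k-1)!\,\kappa^{k-1}(1+\kappa\tau)^{-k},$$
with $J'=m$ if $\kappa=0$. By (5), $g_1'=1$ and $g_2'=\kappa$. Lemma 5.5 and Assumption 4.5 give $d_{3s}(\mathcal C(J_X),\mathcal C(J'))=o(\Delta)$.

For $\kappa>0$, the number of points under $\mathcal C(J')$ has generating function $w\mapsto(1+\kappa\tau(1-w))^{-N/\kappa}$. Given this number, the points are independent and uniform. Hence $\mathcal C(J')$ has density $\phi_\kappa(|\zeta|;\tau)$ with respect to $\Pi$. By (6), for all $\kappa\geq0$,
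$$\log\frac{\mathcal C(J_X)(E)}{\Pi(E)}=\frac{\kappa x^2}{2N}+o(\Delta). \tag{11}$$

*Step 2: exactly $N$ sources.* In the construction of $\mathcal C(J_X)$, let $n$ be the number of points and $\ell$ the number of clusters. Then
$$P(E)=\mathcal C(J_X)(E)\ \mathbb E[\phi_{-1}(\ell;p)\mid E]. \tag{12}$$
Put $D=n-\ell-N(\tau-p)$, so that $\ell-Np=n-N\tau-D$. We show that $D$ is negligible given $E$.

Fix $M>0$. Let $\theta=\pm Mz/N$, which tends to zero, and let $\hat J=e^{\theta(|\zeta|-1)}J_X$. Exponential tilting gives
$$\mathbb E[1_Ee^{\theta D}]=\mathcal C(\hat J)(E)\exp\Bigl\{N\int\bigl(e^{\theta(|\zeta|-1)}-1-\theta(|\zeta|-1)\bigr)J_X(d\zeta)\Bigr\}.$$
Since $J_X(|\zeta|=k)\le(K\tau)^k$, the exponent is $O(N\theta^2\tau^2)=o(\Delta)$.

The measures $\hat J$ and $J_X$ agree on singletons. By (5), their first correlation functions differ uniformly by $O(|\theta|\tau)$, and their second by $O(|\theta|)$. Lemma 5.5, with $eK$ in place of $K$, gives $d_{3s}(\mathcal C(\hat J),\mathcal C(J_X))=o(\Delta)$. Thus $\mathbb E[e^{\theta D}\mid E]=e^{o(\Delta)}$, and for $\varepsilon\in(0,1)$,
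$$\mathbb P(|D|>\varepsilon z\mid E)\le2\exp\{-\varepsilon M\Delta+o(\Delta)\}.$$

On $E\cap\{|D|\le\varepsilon z\}$, equation (6) gives
$$\log\phi_{-1}(\ell;p)=-\frac{x^2}{2N}+O(\varepsilon\Delta)+o(\Delta).$$
Elsewhere $0\le\phi_{-1}\le C_0$. Recall that $x^2/N=O(\Delta)$ and that $\Delta$ is bounded away from zero. Letting $N\to\infty$, then $M\to\infty$, then $\varepsilon\to0$, we obtain
$$\log\mathbb E[\phi_{-1}(\ell;p)\mid E]=-\frac{x^2}{2N}+o(\Delta).$$
Together with (11) and (12), this proves the theorem. ∎

### 5.4 The case of integrable correlations

**Proof of Theorem 4.4.**

*(a) implies (b).* Fix $r\ge2$, and take $K\ge1$ from Assumption 4.3 with $q=15r$. All limits are as $t+s/N\to0$. Put
$$\varepsilon=s/N,\qquad R=\varepsilon^{-1/7},\qquad\delta=\varepsilon^2,\qquad\bar K=2K^2,$$
so that $N\delta=o(s)$. Let $U$ be the cluster measure with densities $k!\bar K^k$, and let $y=dJ_X/dU$. For small $t$,
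$$\int|\zeta|^2\,dU\le1,\qquad\int y^q\,dU\le\sum_{k\ge1}\bar K^k(K/\bar K)^{kq}\le1.$$

Split $J_X=J^{\mathrm g}+J^{\mathrm b}$ according to whether $y\le R$ or $y>R$. All singletons belong to $J^{\mathrm g}$. Since $\int_{y>R}y^r\,dU\le R^{r-q}=\delta^r$, we can write $J^{\mathrm b}=\hat y\,\delta U$ with $\int\hat y^r\,dU\le1$. In particular, $\int|\zeta|\,dJ^{\mathrm b}\le\delta$ by the Cauchy–Schwarz inequality.

For $F\in\mathcal F_s$ we have
$$e^{-N\delta}\,\mathcal C(J^{\mathrm g})F\le\mathcal C(J_X)F\le e^{2s/r+N\delta}\,\mathcal C(J^{\mathrm g}+\delta U)F. \tag{13}$$
The first inequality comes from the event that no cluster of $J^{\mathrm b}$ occurs. For the second, average $F$ over the clusters of $J^{\mathrm g}$, and apply Lemma 5.2 on the space of clusters with $\nu=N\delta U$.

Let $J$ be either $J^{\mathrm g}$ or $J^{\mathrm g}+\delta U$, and let $\rho$ be its first correlation function. Eventually $1/2\le\rho\le2$, and $\int|\rho-1|\,dm\le2\delta$. Apply Lemma 5.5 to $J^1=J$ and $J^0=\rho m$, with $2R$ and $\bar K$ in place of $R$ and $K$. Here
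$$f_1=0,\qquad\|f_2\|_\infty\le C_0R,\qquad\|f_2\|_2\le\|g_2\|_{L^2(W_t^2)}+C_0\delta\to0.$$
By (3), $\Delta=o(s)$ and $z/N=O(\varepsilon^{1/2})$. Hence
$$d_s(\mathcal C(J),\mathcal C(\rho m))\le C_0s\bigl(o(1)+R\varepsilon^{1/6}+R\varepsilon^{1/2}\bigr)=o(s).$$

On $[1/2,2]$, the function $y^r-1-r(y-1)$ is at most a constant multiple of $|y-1|$. So Lemma 5.2, applied in both directions, gives
$$d_s(\mathcal C(\rho m),\Pi_{N,t})\le2s/r+O(N\delta).$$
Combining these bounds with (13) and Lemma 5.1 gives $\limsup d_s(P_{N,t},\Pi_{N,t})/s\le4/r$. As $r$ is arbitrary, (b) follows.

*(b) implies (c).* Take $s=Ls_N$. Then the two sequences in (c), truncated below at $-L$, differ by $o(1)$. Let $L\to\infty$.

*(c) implies (a).* Fix $q\ge2$ and put $\varepsilon=1/(4q)$. There is $c\in(0,\min\{1,1/\lambda\})$ such that, whenever $t\le c$ and $1/c\le s\le cN$,
$$\Pi_{N,t}(E)\le e^{-s}\quad\Longrightarrow\quad P_{N,t}(E)\le e^{-(1-\varepsilon)s}. \tag{14}$$
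Otherwise, letting $c\to0$ gives counterexamples along a subsequence $N\to\infty$. Taking $E_N=\emptyset$ for the remaining $N$ then contradicts (c).

Let $t\le c$, and let $D\subset W^k$ be symmetric with $m^k(D)=e^{-\ell}>0$. Note that $\ell>0$. Let $E$ be the event that some $k$ distinct points form a tuple in $D$, and choose $N=\lceil\ell/c\rceil$. Since $(\varepsilon cN)^k/k!\le e^{\varepsilon cN}\le e^{\varepsilon\ell+1}$, we have
$$\Pi_{N,t}(E)\le\frac{N^k}{k!}e^{-\ell}\le e^{-s},\qquad\text{where }s=(1-\varepsilon)\ell-1-k\log\frac1{\varepsilon c}\le cN.$$

Write $J_X(D)$ for the probability that one source has exactly $k$ points in $W$ and that they form a tuple in $D$. Then $J_X(D)\le P_{N,t}(E)$. It follows that $J_X(D)\le e^{1/c}e^{-(1-\varepsilon)s}$, by (14) if $s\ge1/c$ and trivially otherwise. Hence
$$J_X(D)\le K^k\,m^k(D)^{1-2\varepsilon},\qquad K=\frac{e^{1+1/c}}{\varepsilon c}.$$
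Enlarging $D$ slightly extends this to null sets, so $J_X$ has densities $j_k$.

Taking $D=\{j_k>xk!K^k\}$ gives $m^k(D)\le x^{-2q}$. Integrating over $x$ gives $\|j_k\|_q\le2k!K^k$. By (5) and the inequalities of Minkowski and Hölder,
$$\|g_k\|_q\le\sum_{l\ge0}\frac{\tau^{l(1-1/q)}}{l!}\,2(k+l)!K^{k+l}.$$
The constant $K$ does not depend on $t$, so we may choose $t$ with $K\tau^{1-1/q}\le1/2$. The sum is then at most $4k!(2K)^k$, which proves (a). ∎

### 5.5 The case of networks in steady state

We control long timescales with the maximal ergodic inequality. For any stationary sequence $\xi_i\ge0$, ergodic or not, it states that
$$\mathbb P\Bigl(\sup_{n\ge1}\frac1n\sum_{i=1}^n\xi_i>x\Bigr)\le\frac{\mathbb E\xi_1}x. \tag{15}$$

**Lemma 5.6.** *Consider an admissible network under (1) and Assumption 4.3. For every $L>0$ there is $T_L$ such that the following holds for large $N$. Outside an event of probability at most $e^{-Lv_N}$, all copies of the network started empty at or before time $-T_LN^{\alpha-\beta}$ have the same trajectory on $[-N^{\alpha-\beta},0]$.*

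*Proof.* Let $A_j(u,u')$ be the total requirement at station $j$ of the packets emitted in $(-u',-u]$, and let $\rho_j=N\lambda\mathbb EY_j$. Define
$$M_j=2+\bar y\sum_{i<j}(M_i+1),\qquad\delta=\frac{N^\beta\min_jC_j}{8M_H},\qquad t=TN^{\alpha-\beta},$$
where $T\ge2$ will be chosen below. Let $G$ be the event that
$$|A_j(0,u)-\rho_ju|\le\delta(u+t)\quad\text{for all }j\text{ and all }u\ge0.$$

*Step 1: the probability of $G$.* Put
$$\xi_i=\max_j\sup_{0\le u\le t}\bigl|A_j((i-1)t,(i-1)t+u)-\rho_ju\bigr|.$$
The event $G$ holds if every average $n^{-1}\sum_{i\le n}\xi_i$ is at most $\delta t$. Apply (15) to $\xi_i1\{\xi_i>\delta t/2\}$. Since $\mathbb E\xi_1^2=O(N^2)$ and $\delta t\to\infty$, we get
$$\mathbb P(G^c)\le C_0N\,\mathbb P(\xi_1>\delta t/2)^{1/2}.$$

For Poisson input, the maximal form of (2) bounds the last probability by
$$2H\exp\bigl\{-N\lambda t\,h\bigl(\delta/(2\bar yN\lambda)\bigr)\bigr\}\le2He^{-c_0Tv_N},$$
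with $c_0$ independent of $T$. This event depends only on the marked traffic in $W_t$. So Theorem 4.4(b) and (P1) give the same bound for the actual input, up to a factor $e^{o(v_N)}$. As $\log N=o(v_N)$, a large $T$ gives $\mathbb P(G^c)\le e^{-Lv_N}$.

*Step 2: workloads on $G$.* Take $N$ so large that $r_0\le\delta t$. We claim that in every copy of the network, for all $0\le u\le u'$:

1. the work reaching station $j$ in $(-u',-u]$ is at most $\rho_j(u'-u)+M_j\delta(u'+t)$;
2. the workload of station $j$ at time $-u$ is at most $M_j\delta(u+t)$.

We argue by induction on $j$. A packet reaching $j$ in $(-u',-u]$ was either emitted in this interval, or was upstream at time $-u'$. On $G$, packets of the first kind bring work at most $\rho_j(u'-u)+2\delta(u'+t)$. Requirements are at least one, so station $i<j$ holds at most $M_i\delta(u'+t)+r_0$ packets at time $-u'$. This proves claim 1.

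The station does not idle, and discarding only lowers its workload. Its workload at time $-u$ is therefore at most
$$\sup_{u'\ge u}\bigl\{M_j\delta(u'+t)-N^\beta C_j(u'-u)\bigr\}=M_j\delta(u+t),$$
which is claim 2.

*Step 3: coupling on $G$.* Take two copies started at or before time $-2^Ht$, and let $u_j=2^{H-j+1}t$. Suppose that their arrivals at station $j$ agree after time $-u_j$, as they do for $j=1$.

Both workloads are dominated by that of a lossless queue which has these arrivals and starts from $M_j\delta(u_j+t)$ at time $-u_j$. If that workload stayed positive on $[-u_j,-u_j/2]$, claim 1 would bound its final value by
$$2M_j\delta(u_j+t)-N^\beta C_ju_j/2\le0,$$
a contradiction. So the two copies of station $j$ are empty at a common time in this interval, and agree from then on.

By induction, all stations agree after time $-u_{H+1}=-t$. We take $T_L=2^HT$. ∎

**Proof of Theorem 4.7.** Let $s=(L+1)v_N$. Apply Lemma 5.6 with $L+2$ in place of $L$, both to the given sources and to Poisson sources. Let $t=TN^{\alpha-\beta}$, where $T$ is large enough for both.

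By (P2), replacing either steady state trajectory by that of the network started empty at $-t$ moves its law by at most $e^{-v_N}$ in $d_s$. The two new trajectories are the same measurable function of the marked traffic in $W_t$. By (P1), the $d_s$-distance between the laws of $Z^{(N)}$ and $Z^{(N)}_{\mathrm{Poi}}$ is therefore at most
$$d_s(P_{N,t},\Pi_{N,t})+2e^{-v_N}.$$
This is $o(v_N)$ by Theorem 4.4. Under Assumption 4.1 it is $O(N^{2\alpha-1})$, by Theorem 4.2 and (4). Property (P3) completes the proof. ∎

### 5.6 The case of a single queue

**Proof of Theorem 4.8.** Write $b=N^\alpha B$ and $\theta=\theta_N$. We have $\theta\sim2CN^{\beta-1}/\lambda$ if $\beta<1$, and $\theta\sim(\beta-1)\log N$ if $\beta>1$. In all cases $\theta b\asymp v_N$.

We first find the excess number of packets which accompanies an overflow under Poisson input. Let $A(u)$ be the right-continuous Poisson counting process in reversed time, and let $\sigma=\inf\{u:A(u)-c_Nu>b\}$. Under $\mathbb P^*$, let $A$ have rate $N\lambda e^\theta$ until $\sigma$ and rate $N\lambda$ afterwards. Then $\sigma$ is finite $\mathbb P^*$-almost surely. On $\{\sigma<\infty\}$, the original law has density $e^{-\theta(A(\sigma)-c_N\sigma)}$ with respect to $\mathbb P^*$. The overshoot is at most one, so
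$$e^{-\theta(b+1)}\le\pi_N:=\mathbb P(Q^{(N)}_{\mathrm{Poi}}>b)\le e^{-\theta b},\qquad\mathbb P(\,\cdot\mid Q^{(N)}_{\mathrm{Poi}}>b)\le e^\theta\,\mathbb P^*. \tag{16}$$

Let $u^*=b/(N\lambda e^\theta-c_N)$. The equation for $\theta$ gives $N^\beta Cu^*=(\chi_N-1)b$, so $u^*=O(N^{\alpha-\beta})$. Choose $L$ with $\pi_N\ge e^{-Lv_N}$, and put $s=2Lv_N$ and $t=TN^{\alpha-\beta}$. By Lemma 5.6 we can fix $T$ so that $t\ge2u^*$ and, for both inputs, the overflow event differs with probability at most $e^{-s}$ from
$$\mathcal O=\Bigl\{\sup_{u\le t}\,[X^{\oplus N}(0,u)-c_Nu]>b\Bigr\}.$$

Put $w_N=b\min(1,\theta)$. Both $N\lambda t$ and
$$N\lambda e^\theta u^*=\frac{b\,\theta e^\theta}{\theta e^\theta-e^\theta+1}$$
are $O(b^2/w_N)$. Let $\varepsilon=1/\log N$. By (2), the following two statements hold outside an event of $\mathbb P^*$-probability $4e^{-c_0\varepsilon^2w_N}$.

* The Poisson process of rate $N\lambda e^\theta$ which drives $A$ until $\sigma$ stays within $\varepsilon b$ of its mean on $[0,2u^*]$. This forces $|\sigma-u^*|\le\varepsilon u^*$.
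* The number of arrivals in $(\sigma,t]$ is within $\varepsilon b$ of $N\lambda(t-\sigma)$.

When both hold,
$$A(t)-N\lambda t=b+N^\beta C\sigma+O(\varepsilon b)=\chi b+o(b).$$

Now $w_N\asymp N^{\alpha+\min(\beta,1)-1}$, which exceeds $1+\Delta+\theta$ by a factor that grows as a power of $N$. By (16), we can therefore split $\mathcal O$ into disjoint events $E$ and $E'$ such that $|\zeta|=N\lambda t+\chi b+o(b)$ uniformly on $E$, and
$$\Pi_{N,t}(E')\le e^{-\omega_N(1+\Delta)}\pi_N$$
for some $\omega_N\to\infty$. In particular, $\Pi_{N,t}(E)\sim\pi_N$. Theorem 4.6 and (4) give
$$P_{N,t}(E)=\pi_N\exp\Bigl\{(\kappa-1)\frac{\chi^2b^2}{2N}+o(1+\Delta)\Bigr\}.$$
By Theorem 4.2, $P_{N,t}(E')\le e^{C_0\Delta}(\Pi_{N,t}(E')+e^{-s})$. Both this quantity and $e^{-s}$ are $o(P_{N,t}(E))$, and the theorem follows. ∎

### 5.7 The case of renewal sources with $0<\alpha<1$, $\beta>1$

**Proof of Theorem 4.9.** Let $b=N^\alpha B$ and $p_k(t)=\mathbb P(X(0,t)\ge k)$. We have $p_1(t)\sim\lambda t$ as $t\to0$, and the renewal property gives
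$$p_1(t/k)F_0(t/k)^{k-1}\le p_k(t)\le\lambda tF_0(t)^{k-1}. \tag{17}$$

For the upper bound, let $t=2b/c_N\asymp N^{\alpha-\beta}$. If $Q^{(N)}>b$, then for some $n\ge1$,
$$X^{\oplus N}(0,nt)>b+c_N(n-1)t\ge nb.$$
Apply Jensen's inequality, and then (15) to the sequence $\exp\{\theta X^{\oplus N}((i-1)t,it)\}$. For $\theta>0$ this gives
$$\mathbb P(Q^{(N)}>b)\le e^{-\theta b}\bigl(\mathbb Ee^{\theta X(0,t)}\bigr)^N.$$
Take $\theta=\vartheta\log N$ with $0<\vartheta<\min\{\beta-1,\gamma(\beta-\alpha)\}$. Then $N^\vartheta F_0(t)\to0$, so (17) gives $\mathbb Ee^{\theta X(0,t)}\le1+2\lambda tN^\vartheta$ for large $N$. Since $N^{1+\vartheta}t=o(N^\alpha)$, the upper limit in the theorem is at most $-\vartheta B$. Now let $\vartheta$ increase to the minimum.

For the lower bound, fix $k\ge1$ and $\varepsilon>0$. Let $t=\varepsilon b/c_N$, and let $l$ be the least integer exceeding $(1+\varepsilon)b/k$. Overflow occurs if $l$ sources each have at least $k$ points in $W_t$. Hence
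$$\mathbb P(Q^{(N)}>b)\ge\bigl(Np_k(t)/l\bigr)^l\,(1-p_k(t))^N.$$
The last factor is $e^{-o(N^\alpha)}$. By (17),
$$Np_k(t)/l\asymp N^{-(\beta-1)-(k-1)\gamma(\beta-\alpha)}.$$
The lower limit in the theorem is therefore at least
$$-(1+\varepsilon)B\,\frac{\beta-1+(k-1)\gamma(\beta-\alpha)}k.$$
Let $\varepsilon\to0$, and take the better of $k=1$ and $k\to\infty$. ∎
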